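\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\mb}{\mathit{mb}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\RSS}{\operatorname{RSS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\Si}{\bm{\Sigma}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\ep}{\bm{\varepsilon}}
\newcommand{\vv}{\bm{v}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\ns}[1]{\|#1\|_{\Sigma}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{The Sharp Sample Threshold for Learning Gaussian Graphical Models With Weak Edges and Growing Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
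\maketitle

\begin{abstract}
We determine, including the leading constant, the sample size needed to recover the graph of a Gaussian graphical model with weak edges. Suppose that the graph has $p$ nodes, degree at most $d<p$ and at most $s\le pd/2$ edges, each with partial correlation at least $\kappa$ in absolute value. When $p\to\infty$, $\kappa\to0$ and $d\le c_0\kappa^{-2}$ for a small universal constant $c_0$, the minimax error probability drops from one to zero at
$n=(2\sqrt{\log p}+\sqrt{2\log s})^2/\kappa^2$.
Nothing is assumed about eigenvalues or decomposability. The usual analysis of thresholded debiased estimates reaches only $d=o(\kappa^{-1})$. The threshold is attained by an exhaustive-search estimator that does not know $d$, $s$ or $\kappa$. We also show that, for degrees between a large constant and $\sqrt p$, maximizing the fractional marginal pseudo-likelihood can miss the threshold by a factor of order $d$ under every prior that depends only on the degrees.
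\end{abstract}

\section{Introduction}
\subsection{Sample size in the learning of Gaussian graphical models}
The zeros of a precision matrix describe the conditional independences of a normal vector, and structure learning is the task of locating them from data. \citet{FMPL} proposed to do this with the fractional marginal pseudo-likelihood. Their score needs neither decomposability nor a tuning parameter, and they proved it consistent when the model is fixed and the sample size grows. We ask how many observations a method with these qualities needs when the dimension and the degrees grow as well.

Let $p$ be the number of variables, $d$ the maximum degree and $\kappa$ the smallest absolute partial correlation on an edge. \citet{WWR} showed that order $\kappa^{-2}\log p$ observations are necessary. \citet{MVL} showed that order $d\kappa^{-2}\log p$ observations suffice, however ill-conditioned the model is. The factor $d$ has been removed for attractive models \citep{KKMM} and, under further conditions, for walk-summable models \citep{ATHW}. The gap for general models is pointed out by \citet{KKMM} and again by \citet{TD}. These upper bounds do not identify the leading constant.

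Explicit constants come from thresholding estimates that are asymptotically normal (\citealt{RSZZ}; see also \citealt{JG}). For models with bounded eigenvalues, \citeauthor{RSZZ} obtain exact recovery of weak edges from slightly more than $16\kappa^{-2}\log p$ observations. The bias of such estimates is of order $d\log p/n$, so the argument requires $d=o(\sqrt{n/\log p})$, which at this sample size means $d=o(\kappa^{-1})$. They also prove that, over sparse models with no minimum edge strength, no estimator of a single entry avoids an error of this order.

We find the exact threshold for degrees up to the order of the square of this limit. Suppose that $p\to\infty$, $\kappa\to0$ and $d\le c_0\kappa^{-2}$, where $c_0$ is a small universal constant. For graphs with at most $s\le pd/2$ edges, the threshold is
\begin{equation}\label{nstar}
n_*=\frac{\bigl(2\sqrt{\log p}+\sqrt{2\log s}\bigr)^2}{\kappa^2}.
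\end{equation}
The upper bound holds for arbitrary positive definite precision matrices in this class. The lower bound uses only matrices whose eigenvalues all tend to one. Hence ill-conditioning does not increase even the leading constant. Formula (\ref{nstar}) is also the threshold for finding $s$ signals among $\binom p2$ \emph{independent} normal means \citep{BNST}. Our estimator attains it without knowing $d$, $s$ or $\kappa$, but it is not computationally efficient.

The estimator uses several existing ideas: debiasing \citep{ZZ}, thresholding after sample splitting \citep{NT}, cross-fitting \citep{DML}, and selection by pairwise tests \citep{BIRGE}. Pairwise comparisons of candidate neighbourhoods appear in \citet{MVL} and, with constrained least squares, in \citet{GTA}. The new step is to treat the debiased estimate as a function of its starting point, and to accept only starting points whose support it reproduces after thresholding. We show that very few such supports lie near the truth.

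Section 2 reviews debiasing in the form that we need. Section 3 presents the estimator and the main theorem, whose detailed proof is in Appendix A. Section 4 gives the matching lower bound and a comparison with the fractional marginal pseudo-likelihood. These are proved in Appendix B.

\subsection{Notations and preliminaries}
Let $\bm{x}\sim N_p(\bm0,\Si)$, where $\Om=\Si^{-1}$ is positive definite, and let $V=\{1,\dots,p\}$. The partial correlation of a pair $e=\{j,k\}$ is $\rho_e=-\Omega_{jk}/\sqrt{\Omega_{jj}\Omega_{kk}}$. The edges of the graph $G^*=(V,E^*)$ are the pairs with $\rho_e\ne0$. The Markov blanket $\mb^*(j)$ is the set of neighbours of $j$. We write $\cP(p,d,s,\kappa)$ for the class of precision matrices with degree at most $d$, at most $s$ edges, and $|\rho_e|\ge\kappa$ on every edge.

The data matrix $\X$ has $n$ independent rows distributed as $\bm x$, and $\X_k$ is its $k$th column. Throughout,
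$$
L=\log p,\qquad u=\sqrt{L/n}.
$$
The letters $C$ and $c$ denote positive universal constants that may change between occurrences. We use $\|\cdot\|$ for the Euclidean and operator norms, and put $\ns{\vv}^2=\vv^T\Si\vv$. The cube $\{\bm z:\|\bm z\|_\infty\le1\}$ is denoted by $Q$.

A \emph{unit ellipsoid} is a set $\{\bm A\bm y:\|\bm y\|\le1\}$, where $\bm A$ has at most $p$ rows, each of norm at most one. Concatenating the matrices shows that a sum of $K$ unit ellipsoids lies in $K$ times a unit ellipsoid.

Rescaling the variables changes neither the graph nor the partial correlations, and every step of our estimator is equivariant under rescaling. In its analysis we therefore assume that $\Omega_{kk}=1$ for all $k$. The columns $\bm\omega_k$ of $\Om$ then satisfy
\begin{equation}\label{dual}
\ns{\bm\omega_k}=1,\qquad \bm\omega_k^T\Si\vv=v_k,\qquad\text{so that}\quad \|\vv\|_\infty\le\ns{\vv}.
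\end{equation}

\section{Debiased Estimation of Partial Correlations}
Fix a node $j$ and abbreviate $\mb^*=\mb^*(j)$. All coefficient vectors for this node have $j$th coordinate zero. We have
$$
\X_j=\X\be^*+\ep,\qquad \beta^*_k=\rho_{\{j,k\}},
$$
where $\ep=\X\bm\omega_j$ is standard normal and independent of the columns other than $\X_j$. For $k\neq j$ put $\bm\theta_k=\bm\omega_k-\Omega_{jk}\bm\omega_j$. This vector has $j$th coordinate zero and $\ns{\bm\theta_k}\le1$. Moreover, $\bm\theta_k^T\Si\vv=v_k$ whenever $v_j=0$. Debiasing corrects the $k$th coordinate of an initial estimate by correlating its residual with an estimate of $\X\bm\theta_k$.

A \emph{pilot} is a family $\bm a=(\bm a_k)_{k\in V}$ of vectors in $\mathbb R^p$ with $a_{kk}>0$. Its \emph{error} is $\max_k\ns{\bm a_k-\bm\omega_k}$. Given a regression estimate $\hat\be^{k}$ for each node $k$ and a block $\Y$ of $m$ observations, we obtain a pilot by standardizing the residuals:
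\begin{equation}\label{pilot}
\bm a_k=\frac{\sqrt m\,(\bm e_k-\hat\be^{k})}{\|\Y(\bm e_k-\hat\be^{k})\|},
\end{equation}
where $\bm e_k$ is the $k$th coordinate vector. For $k\ne j$ define
$$
\bm b_k(\bm a)=a_{kk}\Bigl(\bm a_k-\frac{a_{kj}}{a_{jj}}\bm a_j\Bigr),\qquad w_k(\bm a)=\frac{a_{jj}}{a_{kk}}.
$$
The $j$th coordinate of $\bm b_k(\bm a)$ is zero. If the pilot has error at most $\eta\le1/2$, then $|a_{kl}-\Omega_{kl}|\le\eta$ by (\ref{dual}), and consequently
\begin{equation}\label{bw}
\ns{\bm b_k(\bm a)-\bm\theta_k}\le C\eta,\qquad |w_k(\bm a)-1|\le4\eta .
\end{equation}

Let $\Y^1,\dots,\Y^K$ be disjoint blocks of observations of equal size, with $N$ rows in total. For each $i$, let $\bm a^i$ be a pilot computed without using $\Y^i$. The \emph{debiasing map} of node $j$ is
\begin{equation}\label{Phi}
\Phi(\be)_k=w_k(\bm a^1)\Bigl\{\beta_k+\frac1N\sum_{i=1}^K\bigl\langle \Y^i\bm b_k(\bm a^i),\,\Y^i_j-\Y^i\be\bigr\rangle\Bigr\},\qquad k\ne j .
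\end{equation}
It is affine, so we may write
$$
\Phi(\be^*+\vv)=\Phi(\be^*)+\bm M\vv .
$$
With accurate pilots, the coordinates of $\Phi(\be^*)$ are approximately the partial correlations plus normal noise of variance at most $1/n$. The term $\bm M\vv$ is the bias caused by starting from the wrong point. For the degrees that we consider, the usual bound on this bias is far larger than $\kappa$.

\section{Structure Learning at the Sharp Threshold}
\subsection{Self-consistent Markov Blankets}
For $S\subseteq V\setminus\{j\}$ and $\tau>g>0$, define the \emph{cell}
$$
\cC_S(\tau,g)=\{\bm z:\ |z_k|\ge\tau+g\text{ for }k\in S,\quad |z_k|\le\tau-g\text{ for }k\notin S\cup\{j\}\}.
$$
It consists of the vectors for which thresholding at $\tau$ returns $S$ with margin $g$. Cells of different sets are at least $2g$ apart in the maximum norm.

Informally, a blanket $S$ is self-consistent if $\Phi(\be)$ lies in the cell of $S$ for some $\be$ supported on $S$. As $\be$ moves around $\be^*$, the bias $\bm M\vv$ stays close to a thin ellipsoid. This ellipsoid may be long compared with $\kappa$, but it can meet only few cells. Least squares over self-consistent blankets therefore has little room to overfit. We use this observation twice, first to improve the pilots and then to select the blanket.

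\subsection{Learning Algorithm}
Let $c_0\le1$ be the universal constant of Theorem \ref{main} below, and put
\begin{equation}\label{par}
D=\Bigl\lfloor\frac{c_0n}{L}\Bigr\rfloor,\qquad \delta=\Bigl(\frac1L+\frac Ln\Bigr)^{1/8}.
\end{equation}
Set aside a fold $\X^{(0)}$ of $n_0=\lceil\delta n\rceil$ observations. From the rest, form folds $\X^{(1)},\dots,\X^{(40)}$ of $m=\lfloor(n-n_0)/40\rfloor$ observations each, indexed cyclically. Steps 1 and 2 are carried out for each $i=1,\dots,40$.

\medskip\noindent\textbf{Step 1 (rough pilot).} On fold $i+1$, regress each variable on the best subset of at most $D$ other variables. Form the pilot (\ref{pilot}) on the same fold.

\medskip\noindent\textbf{Step 2 (refined pilot).} For each node $j$, build $\Phi$ from the rough pilot $\bm a$ and a single block, made of the 37 folds other than $0$, $i$, $i+1$ and $i+2$. Call a pair $(S,\be)$ \emph{admissible} if $\supp\be\subseteq S$, $|S|\le D$, and
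$$
\Phi(\be)\in\cC_S(1.6u,\,0.05u)
$$
holds after some vector of norm at most $4\sqrt L/a_{jj}$ is added to column $j$ of the block. Let $\hat\be^{j,i}$ minimize the residual sum of squares on fold $i+2$ over the admissible pairs, and let it be zero if there are none. From these estimates, form the pilot $\bm a^i$ by (\ref{pilot}) on fold $i+2$.

\medskip\noindent\textbf{Step 3 (selection).} For each node $j$, build $\Phi$ from the folds $1,\dots,40$ and the pilots $\bm a^1,\dots,\bm a^{40}$. The \emph{candidates} are the supports of the vectors $\be$ that have at most $D$ non-zero entries and satisfy
\begin{equation}\label{cand}
w_k(\bm a^1)|\beta_k|\ge u\ \text{ for }k\in\supp\be,\qquad a^1_{jj}\,\|\X^{(1)}(\be-\hat\be^{j,1})\|\le\delta^2\sqrt m .
\end{equation}
With $\tau_0=(2+10\delta)u$ and $g_0=\delta u$, define for two candidates $S$ and $T$
\begin{equation}\label{duel}
R(S\mid T)=\min\bigl\{\|\X^{(0)}_j-\X^{(0)}\be\|^2:\ \supp\be\subseteq S\cup T,\ \ \Phi(\be)\in\cC_S(\tau_0,2g_0)\bigr\},
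\end{equation}
where an empty minimum is infinite. We say that $S$ \emph{beats} $T$ if $R(S\mid T)<R(T\mid S)$. Let $\widehat{\mb}(j)$ be the candidate that beats all the others, or the empty set if there is none. The graph $\widehat G$ joins two nodes when each lies in the estimated blanket of the other.

\medskip
Ties between minimizers may be broken in any measurable way that uses only the data of the step concerned. In (\ref{duel}) both candidates are fitted with the same regressors, so no penalty for the size of a blanket is needed.

\subsection{Exact Recovery}
Our main result bounds the error probability separately for each model.

\begin{theorem}\label{main}
There are universal constants $c_0,\delta_0>0$ with the following property. Suppose that $\delta\le\delta_0$ in (\ref{par}), and let $\Om$ be any positive definite matrix whose graph has degree at most $c_0n/\log p$. Then
$$
P(\widehat G\ne G^*)\le\Psi+p^{-\delta},\qquad
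\Psi=\sum_{e\in E^*}\exp\Bigl\{-\tfrac12\Bigl(\sqrt n\,|\rho_e|-(2+20\delta)\sqrt{\log p}\Bigr)_+^2\Bigr\}.
$$
\end{theorem}

If $p\to\infty$ and $n/\log p\to\infty$, then $\delta\to0$ and $p^{-\delta}\le\exp(-L^{7/8})\to0$. Apart from the term $20\delta$, the sum $\Psi$ is the standard bound on the probability that Bonferroni testing misses an edge, when every $\rho_e$ is observed directly with $N(0,1/n)$ noise.

The proof has four parts, all established in Appendix A under the assumptions of the theorem. The first makes the idea of Section 3.1 precise.

\begin{lemma}\label{count}
Counting. Fix $j$ and a non-random family $\cS$ of subsets of $V\setminus\{j\}$, each of size at most $D$. Let $\eta\le1/2$ satisfy $D+L+\log|\cS|\le\eta^2n$. Let $\Phi$ be built from at most 40 blocks, each with at least $n/50$ rows. Outside an event of probability $p^{-5}$, the following statements hold whenever all the pilots have error at most $\eta$.
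\begin{enumerate}
\item[(i)] If $S\in\cS$ and $\supp\vv\subseteq S\cup\mb^*$, then $\|\bm M\vv\|_\infty\le C\eta\ns{\vv}$.
\item[(ii)] For all $\tau>g>0$, all $r,h\ge0$ and every unit ellipsoid $\cE$, at most
$$
2\exp\{C(\eta^2r^2+h^2)L/g^2\}
$$
sets $S\in\cS$ admit a vector $\vv$ with $\supp\vv\subseteq S\cup\mb^*$, $\ns{\vv}\le r$ and $\Phi(\be^*+\vv)\in\cC_S(\tau,g)+h\cE$.
\end{enumerate}
\end{lemma}

The theorem is trivial if $\Psi\ge1$, so the remaining lemmas assume that $\Psi<1$.

\begin{lemma}\label{refine}
Refinement. With probability at least $1-Cp^{-3}$, every estimate $\hat\be^{j,i}$ is within $C\delta^4$ of the true coefficient vector in the norm $\ns{\cdot}$, and every pilot $\bm a^i$ has error at most $C\delta^4$.
\end{lemma}

\begin{lemma}\label{separate}
Separation. With probability at least $1-\Psi-p^{-2\delta}-Cp^{-2}$, the map of Step 3 satisfies $\Phi(\be^*)\in\cC_{\mb^*}(\tau_0,3g_0)$ at every node.
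\end{lemma}

\begin{lemma}\label{select}
Selection. The probability that the conclusion of Lemma \ref{separate} holds and $\widehat{\mb}(j)\ne\mb^*(j)$ for some $j$ is at most $Cp^{-2}$.
\end{lemma}

Theorem \ref{main} follows from the last two lemmas, since $p^{-2\delta}+Cp^{-2}\le p^{-\delta}$ when $\delta_0$ is small.

Step 2 is needed because the error of a rough pilot is only a small constant, which would spoil the constant in (\ref{nstar}). The step can work with part of the data because a single node has fewer than $p$ possible neighbours. Its typical noise level is therefore at most about $\sqrt2\,u$, whereas that of the whole graph is about $2u$. The perturbation allowed in column $j$ takes care of the nodes whose noise is atypical.

\begin{corollary}\label{ordered}
Fix $\epsilon>0$, and let $p\to\infty$ and $n/\log p\to\infty$. Then $P(\widehat G=G^*)\to1$ uniformly over all models of degree at most $c_0n/\log p$ in which, for every $\ell$, the $\ell$th weakest edge satisfies
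$$
\sqrt n\,|\rho_{(\ell)}|\ge(2+\epsilon)\sqrt{\log p}+\sqrt{2\log\ell}.
$$
\end{corollary}
\begin{proof}
Once $20\delta\le\epsilon/2$, we have $\Psi\le p^{-\epsilon^2/8}\sum_{\ell\le p^2}\ell^{-1}$, which tends to zero.
\end{proof}

\section{Comparison With Other Estimators}
\subsection{A Lower Bound for All Estimators}
Neither constant in Corollary \ref{ordered} can be reduced.

\begin{theorem}\label{lower}
Fix $\epsilon\in(0,1)$. Let $p\to\infty$ and $\kappa\to0$, with $1\le d\le\min(p-1,\kappa^{-2})$ and $1\le s\le pd/2$. If $n\le(1-\epsilon)n_*$, then
$$
\inf_{\widetilde G}\ \sup_{\Om\in\cP(p,d,s,\kappa)}P(\widetilde G\ne G^*)\to1,
$$
where the infimum is over all estimators. This remains true if the supremum is restricted to matrices with $\|\Om-\bm I\|\le\max(\kappa,L^{-1/2})$.
\end{theorem}

\begin{corollary}\label{sharp}
Fix $\epsilon\in(0,1)$. Let $p\to\infty$ and $\kappa\to0$, with $1\le d\le\min(p-1,c_0\kappa^{-2})$ and $1\le s\le pd/2$. The minimax error probability over $\cP(p,d,s,\kappa)$ tends to one if $n\le(1-\epsilon)n_*$. If $n\ge(1+\epsilon)n_*$, the error probability of $\widehat G$ tends to zero uniformly over this class.
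\end{corollary}
\begin{proof}
The first claim is Theorem \ref{lower}. In the second case $n\ge4L/\kappa^2$, so $n/L\to\infty$ and $d\le c_0n/L$. Also $\kappa\sqrt n\ge(2+\epsilon/2)\sqrt L+\sqrt{2\log s}$, so Corollary \ref{ordered} applies.
\end{proof}

For example, if only the degree is restricted and $d=p^{\gamma+o(1)}$ lies in this range, the threshold is asymptotic to
$$
\bigl(2+\sqrt{2+2\gamma}\bigr)^2\,\frac{\log p}{\kappa^2}.
$$

Some restriction on the degree is necessary. For $\kappa\le1/2$ and an unrestricted number of edges, a second bound of \citet{WWR} implies that consistent recovery needs $n\ge c\{\log\binom pd-1\}/\log(1+d)$. This exceeds $2n_*$ when $C\kappa^{-2}\log(1/\kappa)\le d\le\sqrt p$. In that setting the range of degrees in Corollary \ref{sharp} cannot be enlarged by more than a factor of order $\log(1/\kappa)$.

\subsection{Fractional Marginal Pseudo-likelihood}
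Let $\RSS_j(S)$ be the residual sum of squares from regressing $\X_j$ on the columns in $S$. The ratio of determinants in the score of \citet{FMPL} equals this quantity. Their score can therefore be written as
\begin{equation}\label{fmpl}
\log\hat p(\X\mid G)=\sum_{j\in V}\Bigl\{f_n(|\mb(j)|)-\frac{n-1}2\log\RSS_j(\mb(j))\Bigr\}
\end{equation}
for an explicit function $f_n$, where $\mb(j)$ is the blanket of $j$ in $G$. Their sparsity prior also depends only on the sizes of the blankets. One might hope to reach $n_*$ with a better prior of this kind, but this is not possible.

\begin{theorem}\label{score}
There are universal constants $c_1,C_1>0$ with the following property. Let $p\to\infty$, $\kappa\le1/4$, $C_1\le d\le\sqrt p$ and
$$
C_1d\log p\le n\le c_1d\kappa^{-2}\log p .
$$
There is a model of degree at most $d$, with $|\rho_e|\ge\kappa$ on every edge, such that with probability tending to one some graph has the same degree as $G^*$ at every node and a strictly larger score (\ref{fmpl}).
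\end{theorem}

On this event the global maximizer is wrong under every prior that depends only on the degrees. At least one local maximizer is also wrong under every prior that depends only on the size of the blanket. When $d$ is of order $\kappa^{-2}$, the score thus still fails with order $\kappa^{-4}\log p$ observations.

\section{Discussion}
For weak edges and degrees up to $c_0\kappa^{-2}$, recovering a Gaussian graph takes asymptotically as many observations as it would if each partial correlation were measured separately with independent noise. In the minimax sense, strong dependence among the variables costs nothing in the leading term, and neither does ignorance of $d$, $s$ and $\kappa$.

The result is a statistical benchmark and does not give a practical method. The estimator enumerates blankets of size up to $D$, the constant $c_0$ is small, and $\delta$ tends to zero slowly. We have not determined the leading constant for $d>c_0\kappa^{-2}$, where our analysis of Step 1 no longer applies.

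Theorem \ref{score} does suggest a direction for practical scores. In its example, a whole group of edges carries the information of a single edge, and a prior on degrees cannot distinguish such a group from an equally large set of spurious edges. It would be interesting to know whether a self-consistency check inside a hill-climbing search removes this weakness in practice.

\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Appendix: Recovery Proof}
Here we prove Lemmas \ref{count}--\ref{select}. The constants $C$ and $c$ do not depend on $c_0$ or $\delta_0$. We first choose $c_0$ small enough, and then $\delta_0$ small enough. Since $L\ge\delta^{-8}$ and $n/L\ge\delta^{-8}$, we may assume that $p$ and $n/L$ are large, and that
\begin{equation}\label{sizes}
D\ge1,\qquad u\le\delta^4\le\sqrt{c_0},\qquad D+L\le\delta^8n,\qquad m\ge n/50,\qquad 37m\ge0.9n .
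\end{equation}
We use the following standard facts, valid for all $t\ge0$.
\begin{enumerate}
\item[(F1)] Let $\Y$ be a block of $N$ observations, and fix a subspace of $\mathbb R^p$ of dimension $k$. With probability at least $1-2e^{-t^2/2}$, every $\vv$ in the subspace satisfies $\bigl|\|\Y\vv\|-\sqrt N\ns{\vv}\bigr|\le(\sqrt k+t)\ns{\vv}$ \citep[Theorem II.13]{DS}.
\item[(F2)] A $\chi^2_k$ variable exceeds $2k+3t$ with probability at most $e^{-t}$ \citep[Lemma 1]{LM}. A standard normal variable $Z$ satisfies $P(|Z|\ge t)\le e^{-t^2/2}$.
\item[(F3)] If a standard normal vector belongs to a set with probability at least $1/2$, then its distance from that set is at least $t$ with probability at most $e^{-t^2/2}$ \citep[Section 1.1]{LT}.
\end{enumerate}
We also need the dual Sudakov inequality. The proof below is Talagrand's; see \citet[Section 3.3]{LT}.

\begin{theorem}\label{pack}
Let $\cE$ be a unit ellipsoid. A subset of $r\cE$ whose points are pairwise at least $t$ apart in the maximum norm has at most $2\exp\{4r^2\log(2p)/t^2\}$ elements.
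\end{theorem}
\begin{proof}
Write the points as $\bm A\bm y_\ell$ with $\|\bm y_\ell\|\le r$, and put $\lambda^2=t^2/\{8\log(2p)\}$. By (F2), the symmetric set $B=\{\bm y:\|\lambda\bm A\bm y\|_\infty<t/2\}$ has standard Gaussian measure at least $1/2$. Its translates by the vectors $\bm y_\ell/\lambda$ are disjoint. By symmetry and Jensen's inequality, each translate has measure at least $\frac12\exp\{-r^2/(2\lambda^2)\}$. These measures sum to at most one.
\end{proof}

\subsection{Counting (Lemma 1)}
We first show that, outside an event of probability $p^{-5}$ and provided that the pilots have error at most $\eta$, there is a unit ellipsoid $\cE_0$ such that
\begin{equation}\label{lin}
\bm M\vv\in C_2\ns{\vv}\,(\eta\cE_0+uQ)\qquad\text{whenever }\supp\vv\subseteq S\cup\mb^*,\ S\in\cS .
\end{equation}
Here $C_2$ is a universal constant.

Consider one block $\Y$ with $N'$ rows, and condition on its pilot, assumed to have error at most $\eta$. Write $\Y=\bm Z\Si^{1/2}$, where $\bm Z$ has independent standard normal entries. Let $\bm A$ have rows $\bm b_k^T\Si^{1/2}$, and let $\bm A_0$ have rows $(\bm\theta_k-\bm b_k)^T\Si^{1/2}$. By (\ref{bw}), these rows have norms at most $C$ and $C\eta$, respectively. For $\bm z=\Si^{1/2}\vv$,
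\begin{equation}\label{oneblock}
\Bigl(v_k-\frac{\langle\Y\bm b_k,\Y\vv\rangle}{N'}\Bigr)_{k\ne j}=\bm A_0\bm z-\bm A\Bigl(\frac{\bm Z^T\bm Z}{N'}-\bm I\Bigr)\bm z .
\end{equation}
Fix a unit vector $\bm z$. Since $\bm Z\bm z$ is independent of $\bm Z(\bm I-\bm z\bm z^T)$, the vector $\bm A(\bm Z^T\bm Z/N'-\bm I)\bm z$ has the same law as
$$
\Bigl(\frac{\|\bm Z\bm z\|^2}{N'}-1\Bigr)\bm A\bm z+\frac{\|\bm Z\bm z\|}{N'}\,\bm A(\bm I-\bm z\bm z^T)\bm\xi ,
$$
where $\bm\xi$ is an independent standard normal vector.

Take $t=5\eta\sqrt n$. By (F1), except with probability $2e^{-t^2/2}$, the first scalar factor is at most $C\eta$ in absolute value and the second is at most $C/\sqrt n$. By (F2), the set $\{\bm\xi:\|\bm A(\bm I-\bm z\bm z^T)\bm\xi\|_\infty\le C\sqrt L\}$ has measure at least $1/2$. By (F3), $\bm\xi$ is within distance $t$ of this set except with probability $e^{-t^2/2}$. Hence, except with probability $3e^{-t^2/2}$,
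\begin{equation}\label{fixedz}
\bm A(\bm Z^T\bm Z/N'-\bm I)\bm z\in C\eta\{\bm A\bm y:\|\bm y\|\le1\}+CuQ .
\end{equation}

For each $S\in\cS$, the relevant vectors $\bm z$ form a subspace of dimension at most $2D$. Its unit sphere has a $1/2$-net of at most $5^{2D}$ points, and its unit ball lies in twice the convex hull of this net. Altogether there are at most $|\cS|5^{2D}\le e^{4\eta^2n}$ net points. The probability that (\ref{fixedz}) fails at one of them, in one of the blocks, is at most $120e^{-8.5\eta^2n}\le p^{-5}$.

The left side of (\ref{fixedz}) is linear in $\bm z$ and the right side is convex. After doubling the constants, the inclusion therefore holds on all the unit balls. Finally, $\bm M\vv$ is the average of (\ref{oneblock}) over the blocks, with coordinates multiplied by factors $w_k\le3$. Enclosing the sum of at most 80 ellipsoids in a single one proves (\ref{lin}).

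Claim (i) follows from (\ref{lin}), because $\cE_0\subseteq Q$ and $u\le\eta$.

For claim (ii), suppose first that $C_2ru>g/2$. Then $\eta^2r^2L/g^2\ge\eta^2n/(4C_2^2)\ge\log|\cS|/(4C_2^2)$, and the claim is trivial. Otherwise, (\ref{lin}) shows that the cell of each set being counted contains a point of
$$
\Phi(\be^*)+(C_2\eta r\cE_0+h\cE)+(g/2)Q .
$$
Points of different cells are at least $2g$ apart, so their components in $C_2\eta r\cE_0+h\cE$ are at least $g$ apart. This set lies in $2\max(C_2\eta r,h)$ times a unit ellipsoid, and Theorem \ref{pack} gives the bound. \qed

\subsection{Refinement (Lemma 2)}
By (F1) and a union bound, when $c_0$ is small the following holds with probability at least $1-p^{-5}$. For every fold $\Y$ among $1,\dots,40$, every $k$, and every $\vv$ with at most $2D$ non-zero entries,
\begin{equation}\label{rip}
\tfrac12\ns{\vv}\le\frac{\|\Y\vv\|}{\sqrt m}\le2\ns{\vv},\qquad \Bigl|\frac{\|\Y\bm\omega_k\|}{\sqrt m}-1\Bigr|\le Cu .
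\end{equation}
Suppose that the estimates in (\ref{pilot}) have at most $D$ non-zero entries and errors at most $r$ in the norm $\ns{\cdot}$. Then $\ns{\bm e_k-\hat\be^k-\bm\omega_k}\le r$, and $\|\Y(\bm e_k-\hat\be^k)\|/\sqrt m$ is within $2r+Cu$ of one. For small $r$, the pilot therefore has error at most $C(r+u)$.

For a fold $\Y$ with noise vector $\ep$, let $\bm P_S$ be the projection onto its columns in $S\cup\mb^*$. If $\hat\be$ is supported on $S$ and fits this fold at least as well as $\be^*$, expanding the squares gives
\begin{equation}\label{basic}
\|\Y(\hat\be-\be^*)\|\le2\|\bm P_S\ep\| .
\end{equation}
For fixed $S$, the variable $\|\bm P_S\ep\|^2$ is $\chi^2$ with at most $2D$ degrees of freedom.

\medskip\noindent\emph{The rough pilot.} There are at most $p^D$ sets $S$ of size at most $D$. Apply (F2) with $t=(D+5)L$, and then (\ref{basic}) and (\ref{rip}). With probability at least $1-Cp^{-4}$, all the estimates of Step 1 have error at most $C\sqrt{DL/n}\le C\sqrt{c_0}$. The rough pilots then have error at most $\eta_0=C\sqrt{c_0}$. We take this constant large enough that $D+L+DL\le\eta_0^2n$. Lemma \ref{count} then applies in Step 2, with $\eta=\eta_0$ and with $\cS$ the family of all sets of size at most $D$.

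\medskip\noindent\emph{The truth is admissible.} For each edge put
\begin{equation}\label{te}
t_e=\min\bigl\{\sqrt n|\rho_e|-(2+20\delta)\sqrt L,\ 3\sqrt L\bigr\}.
\end{equation}
Since $\Psi<1$, every $t_e$ is positive, and
\begin{equation}\label{sumte}
\sum_{e\in E^*}e^{-t_e^2/2}\le\Psi+p^{-5/2}\le2 .
\end{equation}
Fix $i$ and $j$, condition on a rough pilot with error at most $\eta_0$, and let $\Y$ be the block of $N\ge0.9n$ rows used in Step 2. Then
$$
\Phi(\be^*)_k=w_k(\beta^*_k+Z_k),\qquad Z_k=\langle\Y\bm b_k,\ep\rangle/N .
$$
By (\ref{bw}), $0.99\le w_k\le1.01$ and $a_{jj}\le1.01$ when $c_0$ is small. By (\ref{bw}) and (F1), $\|\Y\bm b_k\|\le1.005\sqrt N$ for all $k$, except with probability $p^{-5}$. This event depends only on the columns of $\Y$ other than $j$, and we condition on those as well. Each $Z_k$ is now centred normal with standard deviation at most $1.06/\sqrt n$.

A non-neighbour meets the requirement of the cell $\cC_{\mb^*}(1.6u,0.05u)$ if $|Z_k|\le1.53u$. This fails with probability at most $p^{-1.04}$. A neighbour, joined to $j$ by the edge $e$, meets the requirement if $|\beta_k^*+Z_k|\ge1.67u$. For this to fail, $|Z_k|$ must exceed
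$$
\frac{0.33\sqrt L+t_e}{1.06}\ge t_e+0.14\sqrt L
$$
standard deviations. By (\ref{sumte}), the total failure probability is at most $p^{-0.04}+2p^{-0.009}$, which is below $1/2$ for large $p$.

Thus the noise vectors that put $\Phi(\be^*)$ in the cell have measure at least $1/2$. By (F3), $\ep$ is within $3.5\sqrt L\le4\sqrt L/a_{jj}$ of such a vector, except with probability $p^{-6}$. Adding a vector to column $j$ changes only $\ep$, since $\bm b_k$ and $\be^*$ have $j$th coordinate zero. Hence $(\mb^*,\be^*)$ is admissible.

\medskip\noindent\emph{The refined estimate.} Condition on all folds except $i+2$, and assume the events above. The admissible pairs are now fixed. For each $S$ that occurs in one, let $r_S$ be the minimum of $\ns{\be-\be^*}$ over the admissible pairs $(S,\be)$. List these sets as $S_1,S_2,\dots$ in increasing order of $r_S$.

An allowed perturbation $\bm\zeta$ of column $j$ changes $\Phi$ by the vector $(w_k\langle\Y\bm b_k,\bm\zeta\rangle/N)_k$, which lies in $Cu$ times a fixed unit ellipsoid. Lemma \ref{count}(ii), with $g=0.05u$ and $h=Cu$, gives
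$$
\log\ell\le C\bigl(L+\eta_0^2n\,r_{S_\ell}^2\bigr).
$$
Apply (F2) on fold $i+2$ to the set $S_\ell$, with $t=5L+2\log\ell$. Except with probability $2p^{-5}$, every listed set satisfies $\|\bm P_S\ep\|^2\le C(D+L+\eta_0^2nr_S^2)$.

Let $(\hat S,\hat\be)$ be the minimizing pair and let $\hat r=\ns{\hat\be-\be^*}\ge r_{\hat S}$. By (\ref{rip}) and (\ref{basic}),
$$
n\hat r^2\le C(D+L+\eta_0^2n\hat r^2).
$$
Choose $c_0$ so that $C\eta_0^2\le1/2$. Then $\hat r\le C\delta^4$ by (\ref{sizes}). A union bound over $i$ and $j$, together with the remark after (\ref{rip}), completes the proof. \qed

\subsection{Separation (Lemma 3)}
Let $\Y$ consist of folds $1,\dots,40$, with $N=40m$ rows and noise vector $\ep$. For each ordered pair $(j,k)$ we have $\Phi(\be^*)_k=w_k(\beta_k^*+T_k+T_k')$, where
$$
T_k=\frac{\langle\Y\bm\theta_k,\ep\rangle}N,\qquad T_k'=\frac1N\sum_{i=1}^{40}\bigl\langle\X^{(i)}(\bm b_k(\bm a^i)-\bm\theta_k),\,\ep^{(i)}\bigr\rangle .
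$$
Consider the $i$th inner product in $T_k'$. The pilot $\bm a^i$ is independent of fold $i$, and $\bm b_k(\bm a^i)-\bm\theta_k$ has $j$th coordinate zero. Condition first on the pilot, and then on the columns of the fold other than $j$. By (F1) and (F2), the inner product is at most $C\sqrt{mL}\,\ns{\bm b_k(\bm a^i)-\bm\theta_k}$ in absolute value, except with probability $p^{-5}$. By Lemma \ref{refine} and (\ref{bw}), with probability at least $1-Cp^{-3}$ all pairs satisfy
$$
|T_k'|\le C\delta^4u,\qquad |w_k-1|\le C\delta^4 .
$$

The term $T_k$ does not involve the pilots. Given the columns other than $j$, it is centred normal with standard deviation $\|\Y\bm\theta_k\|/N$. By (F1), except with probability $p^{-5}$, this is at most $(1+Cu)/\sqrt N\le(1+\delta)/\sqrt n$.

Suppose that $k\notin\mb^*$. Except with probability $e^{-(2+\delta)^2L/2}\le p^{-2-2\delta}$, we have $|T_k|\le(1+\delta)(2+\delta)u$. Then
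$$
|\Phi(\be^*)_k|\le(2+7\delta)u=\tau_0-3g_0 .
$$
Suppose next that $e=\{j,k\}$ is an edge. Except with probability $\frac12e^{-t_e^2/2}$, we have $\operatorname{sign}(\rho_e)T_k\ge-(1+\delta)t_e/\sqrt n$. By (\ref{te}), this gives $|\beta^*_k+T_k|\ge(2+20\delta)u-\delta t_e/\sqrt n\ge(2+17\delta)u$. Then
$$
|\Phi(\be^*)_k|\ge(2+13\delta)u=\tau_0+3g_0 .
$$
Each edge occurs in two ordered pairs. Summing the failure probabilities and using (\ref{sumte}) proves the lemma. \qed

\subsection{Selection (Lemma 4)}
\emph{The candidates.} Fix $j$. Let $\cS$ be the family of supports of the vectors $\be$ that have at most $D$ non-zero entries, all of absolute value at least $u/2$, and satisfy $\ns{\be-\be^*}\le3\delta^2$. This family is not random. Two such vectors with different supports are at least $u/2$ apart in the maximum norm. The unit ball of $\ns{\cdot}$ is a unit ellipsoid, with matrix $\Om^{1/2}$. Theorem \ref{pack} therefore gives $\log|\cS|\le C\delta^4n$.

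Assume (\ref{rip}) and the conclusion of Lemma \ref{refine}. Every vector satisfying (\ref{cand}) is then of the kind just described, so every candidate belongs to $\cS$. Since $|\rho_e|\ge2u$ on all edges and $C\delta^4\le\delta^2$, the vector $\be^*$ satisfies (\ref{cand}). Thus $\mb^*$ is a candidate.

Lemma \ref{count} applies to this family with $\eta=C\delta^2$. Write $\Y=\X^{(0)}$. Since $D+L+\log|\cS|\le C\delta^3n_0$, fact (F1) shows that, except with probability $p^{-5}$,
\begin{equation}\label{rip0}
\|\Y\vv\|\ge\tfrac12\sqrt{n_0}\,\ns{\vv}\qquad\text{whenever }\supp\vv\subseteq S\cup\mb^*,\ S\in\cS .
\end{equation}
Condition on folds $1,\dots,40$ and on the columns of $\Y$ other than $j$. Assume the events just listed and the conclusion of Lemma \ref{separate}, all of which are determined by this conditioning. The map $\Phi$ is now fixed, and the noise $\ep$ of fold $0$ is still standard normal.

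\medskip\noindent\emph{One comparison.} For a candidate $S\ne\mb^*$, put $U=S\cup\mb^*$ and
$$
r_S=\min\{\ns{\vv}:\ \supp\vv\subseteq U,\ \Phi(\be^*+\vv)\in\cC_S(\tau_0,g_0)\}.
$$
If this set is empty, then $R(S\mid\mb^*)=\infty$ and $\mb^*$ beats $S$. Otherwise, let $\bm\xi$ be the projection of $\ep$ onto the span $F$ of the columns of $\Y$ in $U$, and let
$$
B=\{\Y\vv:\ \supp\vv\subseteq U,\ \|\bm M\vv\|_\infty\le g_0\}\subseteq F .
$$
By Lemma \ref{count}(i) and (\ref{rip0}), each coordinate of $\bm M\vv$ is a linear functional of $\Y\vv$ with norm at most $C\eta/\sqrt{n_0}$. Moreover,
\begin{equation}\label{snr}
n_0g_0^2/\eta^2\ge cL/\delta .
\end{equation}
Since $\bm\xi$ is standard normal on $F$, fact (F2) gives $P(\bm\xi\notin B)\le pe^{-cL/\delta}\le1/2$. By (F3), the distance $\Delta$ from $\bm\xi$ to $B$ satisfies $P(\Delta\ge t)\le e^{-t^2/2}$.

For $\vv$ supported on $U$, the residual sum of squares of $\be^*+\vv$ equals $\|\ep-\bm\xi\|^2+\|\bm\xi-\Y\vv\|^2$. Let $\Y\vv_0$ be the point of $B$ closest to $\bm\xi$. As $\Phi(\be^*)$ has margin $3g_0$, we have $\Phi(\be^*+\vv_0)\in\cC_{\mb^*}(\tau_0,2g_0)$. Hence
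$$
R(\mb^*\mid S)\le\|\ep-\bm\xi\|^2+\Delta^2 .
$$
If $\mb^*$ does not beat $S$, there is therefore a vector $\vv_1$ supported on $U$ with $\|\bm\xi-\Y\vv_1\|\le\Delta$ and $\Phi(\be^*+\vv_1)\in\cC_S(\tau_0,2g_0)$. The difference $\vv=\vv_1-\vv_0$ satisfies $\|\Y\vv\|\le2\Delta$ and $\Phi(\be^*+\vv)\in\cC_S(\tau_0,g_0)$. By (\ref{rip0}), $r_S\le4\Delta/\sqrt{n_0}$. We conclude that
\begin{equation}\label{one}
P(\mb^*\text{ does not beat }S)\le\exp(-n_0r_S^2/32).
\end{equation}

\medskip\noindent\emph{All comparisons.} Moving from the cell of $\mb^*$ to another cell requires $\|\bm M\vv\|_\infty\ge2g_0$. By Lemma \ref{count}(i) and (\ref{snr}), $n_0r_S^2\ge cL/\delta$. For small $\delta_0$, this gives $\exp(-n_0r_S^2/64)\le p^{-3}$.

List the wrong candidates with finite $r_S$ in increasing order of $r_S$. If $S$ is the $\ell$th, Lemma \ref{count}(ii) with $h=0$ gives
$$
\ell\le2\exp(C\delta^2nr_S^2)\le2\exp(n_0r_S^2/128).
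$$
The right side of (\ref{one}) is thus at most $4\ell^{-2}p^{-3}$. Summing over $\ell$ and $j$, and adding the probabilities of the exceptional events, proves the lemma. \qed

\section{Appendix: Proofs of the Lower Bounds}
\subsection{All Estimators (Theorem 2)}
We show that moving one edge typically increases the likelihood. Swapping arguments of this kind are standard in exact recovery problems; see, for instance, \citet{ABH}.

Additional observations cannot increase the minimax error, so we take $n=\lfloor(1-\epsilon)n_*\rfloor$. Then $L/n\to0$ and
\begin{equation}\label{below}
\kappa\sqrt n\le(2-\epsilon)\sqrt L+\sqrt{2\log s}\le4\sqrt L .
\end{equation}

\medskip\noindent\emph{The prior.} Take disjoint sets $V_1,V_2$ of $q=\lfloor p/2\rfloor$ nodes each. Give every pair $f\in V_1\times V_2$ an independent uniform sign $\sigma_f$, and reveal all the signs to the estimator. For a bipartite graph, let $\bm H$ be the $q\times q$ matrix with entry $\sigma_f$ on each edge $f$ and zero elsewhere. Put
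$$
\Om_H=\begin{pmatrix}\bm I&-\kappa\bm H\\-\kappa\bm H^T&\bm I\end{pmatrix},
$$
and add an isolated node if $p$ is odd. We draw the graph in one of two ways.

If $d<L^4$ or $s<p$, draw a uniform matching with $\min(s,\lfloor q/2\rfloor)$ edges. Here $\|\bm H\|=1$. Call a pair \emph{free} if both of its nodes are unmatched.

Otherwise, include each pair independently with probability $\alpha=s/(q^2L^3)$, and call every non-edge in $V_1\times V_2$ free. With probability tending to one, the number of edges is between $s/(2L^3)$ and $2s/L^3$. The matrix Bernstein inequality \citep[Theorem 1.6]{TROPP} gives
$$
P(\|\bm H\|\ge t)\le2q\exp\Bigl(-\frac{t^2/2}{\alpha q+t/3}\Bigr).
$$
Since $\alpha q\le2d/L^3$ and $d\ge L^4$, it follows that $\|\bm H\|\le C\sqrt d/L$ with probability tending to one. Condition the prior on the event that there are at most $s$ edges and $\|\bm H\|\le\sqrt{d/L}$. This event has probability tending to one, and on it all degrees are at most $\|\bm H\|^2\le d$.

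In both cases the prior is supported on matrices in $\cP(p,d,s,\kappa)$ with $\|\Om_H-\bm I\|\le\max(\kappa,L^{-1/2})$. With prior probability tending to one, the graph has three properties. It has at least $\max\{1,s/(5L^4)\}$ edges. It has at least $q^2/4$ free pairs. Given the signs, replacing any edge by any free pair yields a graph of the same prior mass. For the last property in the second case, note that the replacement preserves the number of edges and changes $\|\bm H\|$ by at most two.

Fix such an $\bm H$. All the $o(\cdot)$ terms below are uniform in this choice.

\medskip\noindent\emph{The likelihood ratio.} Let $\hat\Si=\X^T\X/n$. Replacing the edge $e$ by the free pair $f$ changes the precision matrix by a matrix $\bm\Delta$ with squared Frobenius norm $4\kappa^2$. Since $\|\Si-\bm I\|\to0$ and $\kappa\to0$, the log-likelihood changes by
\begin{align}
&\frac n2\bigl\{\log\det(\bm I+\Si\bm\Delta)-\tr(\Si\bm\Delta)\bigr\}-\frac n2\tr\{\bm\Delta(\hat\Si-\Si)\}\nonumber\\
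&\qquad=-(1+o(1))n\kappa^2+n\kappa\bigl\{\sigma_f(\hat\Si-\Si)_f-\sigma_e(\hat\Si-\Si)_e\bigr\}.\label{llr}
\end{align}

For $i\in V_1$ write $x_i=y_i+\varepsilon_i$, where $y_i=\kappa(\bm H\bm x_{V_2})_i$ has variance $o(1)$. The $\varepsilon_i$ are independent standard normal variables, independent of $\bm x_{V_2}$. For $f=(i,k)$ put $\zeta_f=\sigma_f\langle\ep_i,\X_k\rangle/\sqrt n$.

By (F1) and polarization, the sample covariance of two jointly normal variables is within $Cu$ times the product of their standard deviations of its mean, except with probability $p^{-5}$. With probability tending to one we therefore have, simultaneously for all pairs,
$$
\sqrt n\,\sigma_f(\hat\Si-\Si)_f=\zeta_f+o(\sqrt L),\qquad \max_{k,l\in V_2}|(\hat\Si-\bm I)_{kl}|=o(1).
$$

Given the columns in $V_2$, the $\zeta_f$ are jointly centred normal, with variances $1+o(1)$ and covariances $o(1)$. Let $F$ be any non-empty set of pairs. The expected maximum of $|F|$ independent standard normal variables is at least $\sqrt{2\log|F|}-C$. By the Sudakov--Fernique comparison \citep[Theorem 7.2.11]{VER}, $E\max_{f\in F}\zeta_f$ is at least $1-o(1)$ times that expected maximum. By Gaussian concentration, the maximum has fluctuations of order one. Hence
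$$
\max_{f\in F}\zeta_f\ge\sqrt{2\log|F|}-o(\sqrt L)
$$
with probability tending to one, and the same holds for $-\zeta_f$.

Apply this to the free pairs and to the edges. We obtain $f$ and $e$ with $\zeta_f-\zeta_e\ge2\sqrt L+\sqrt{2\log s}-o(\sqrt L)$. By (\ref{below}), expression (\ref{llr}) is then at least $\kappa\sqrt{nL}\,(\epsilon-o(1))>0$.

Thus, with probability tending to one, the true graph is not a posterior mode. A posterior mode maximizes the average probability of exact recovery, so this probability tends to zero for every estimator. \qed

\subsection{Fractional Marginal Pseudo-likelihood (Theorem 3)}
\emph{The model.} Let $b=\lfloor(d+1)/2\rfloor\ge2$ and $q=\lfloor p/(2b)\rfloor\ge\sqrt p/3$. Take disjoint groups $A_1,\dots,A_q,B_1,\dots,B_q$ of $b$ nodes each. Let $\Om$ have unit diagonal, entries $1-\kappa^2$ between nodes of the same group, entries $\kappa$ between $A_i$ and $B_i$, and zeros elsewhere. Every grouped node has degree $2b-1\le d$, and every edge has strength at least $\kappa$.

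If $y$ and $y'$ are the sums of the variables in $A_i$ and $B_i$, the quadratic form of $\Om$ on these two groups is
$$
\kappa^2\sum_{k\in A_i\cup B_i}x_k^2+(1-\kappa^2)(y^2+y'^2)+2\kappa yy' .
$$
Hence $\Om\succeq\kappa^2\bm I$, and every group sum has variance at most two. The deviations from a group mean are independent of the sums and have covariance $\kappa^{-2}(\bm I-\bm1\bm1^T/b)$. Each grouped variable therefore has variance between $\kappa^{-2}/2$ and $\kappa^{-2}$, and the correlation matrix of $\bm x$ has norm at most two.

All the sample statements below hold simultaneously with probability tending to one, provided that $C_1$ is large.

\medskip\noindent\emph{The true edges between groups explain little.} Let $j$ be a grouped node. Let $y$ be the sum of its group and $y'$ that of the partner group. The residual of node $j$ is $\varepsilon_j=(1-\kappa^2)y+\kappa^2x_j+\kappa y'$. The difference $y-\varepsilon_j$ has coefficient zero on $x_j$, so it is independent of $\varepsilon_j$. Its standard deviation is at most $3\kappa$. Writing $\bm y$ and $\ep_j$ for the sample vectors, (F1) and (F2) give
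$$
\|\bm y\|^2\le\|\ep_j\|^2+C(n\kappa^2+L),\qquad \RSS_j(\mb^*(j))\ge\|\ep_j\|^2-C(b+L)\ge n/2 .
$$
Consequently
\begin{equation}\label{loss}
\log\frac{\|\bm y\|^2}{\RSS_j(\mb^*(j))}\le\frac{C(n\kappa^2+b+L)}n .
\end{equation}
If a blanket of $j$ consists of the rest of its group and a further set $T$, its residual sum of squares is at most that of $\bm y$ regressed on the columns in $T$. In particular, it is at most $\|\bm y\|^2$.

\medskip\noindent\emph{Rewiring.} Choose $r_0$ so that two independent uniform unit vectors in $\mathbb R^n$ have inner product at least $r_0$ with probability $q^{-1/2}$. A standard normal vector $\bm\xi$ in $\mathbb R^n$ satisfies
$$
P\bigl\{\xi_1/\|\bm\xi\|\ge t/(2\sqrt n)\bigr\}\ge P(\xi_1\ge t)-e^{-n/2}.
$$
Taking $t^2=\frac12\log q$ shows that $r_0\ge cu$.

For $t\in\{1,\dots,b\}$ and $i\ne l$, call $(i,l)$ \emph{$t$-good} if the sum of $A_i$ and the $t$th variable of $B_l$ have uncentred sample correlation at least $r_0$. Different pairs of groups are independent. For fixed $t$, every degree in the bipartite graph of $t$-good pairs is therefore binomial with parameters $q-1$ and $q^{-1/2}$. By the Chernoff bound, all these degrees lie in $[\sqrt q/2,\,2\sqrt q]$.

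By K\"onig's edge-colouring theorem, the $t$-good pairs split into at most $2\sqrt q$ matchings, one of which has at least $q/4$ pairs. Extend it to a permutation $\pi_t$ of $\{1,\dots,q\}$. Let $T_i$ consist of the $t$th node of $B_{\pi_t(i)}$ for $t=1,\dots,b$. The sets $T_i$ partition $\bigcup_lB_l$. Define $G'$ by keeping every group as a clique and joining $A_i$ completely to $T_i$ in place of $B_i$. Every node has the same degree in $G'$ as in $G^*$.

Let $\nu_i$ be the number of $t$ for which $(i,\pi_t(i))$ is $t$-good, so that $\sum_i\nu_i\ge qb/4$. Since $n\ge C_1bL$, fact (F1) gives $\frac12\ns{\vv}\le\|\X\vv\|/\sqrt n\le2\ns{\vv}$ for all $\vv$ with at most $b$ non-zero entries. The sample correlation matrix of $T_i$ therefore has norm at most $32$. It follows that regression on $T_i$ removes at least a fraction $\nu_ir_0^2/32$ of the squared norm of the sum of $A_i$. This gain applies to each of the $b$ nodes of $A_i$.

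Let $\mb'(j)$ be the blanket of $j$ in $G'$. Combining the gain with (\ref{loss}), we obtain
$$
\sum_{j\in V}\log\frac{\RSS_j(\mb'(j))}{\RSS_j(\mb^*(j))}\le\frac{qb}n\bigl\{C(n\kappa^2+b+L)-cbL\bigr\}.
$$
Here $n\kappa^2\le2c_1bL$ and $b\ge C_1/2$. The right side is negative when $c_1$ is small and $C_1$ and $p$ are large. The terms $f_n$ in (\ref{fmpl}) are the same for the two graphs, so $G'$ has a strictly larger score than $G^*$. \qed

\end{document}
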